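# The Price of Incentivizing Exploration with Correlated Arms and Finite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a principal who pays myopic agents to explore a Bayesian multi-armed bandit. Let $OPT$ be the reward she could obtain by pulling the arms herself. We ask what fraction of $OPT$ she can guarantee with expected compensation $b\cdot OPT$. Frazier, Kempe, Kleinberg and Kleinberg answered this for independent arms under geometric discounting, where $b=1$ always suffices. We give the exact answer for arbitrary correlated priors and every regular discount sequence, including geometric discounting and all finite horizons. Full optimality over $T$ undiscounted rounds requires exactly $b=\frac12+\dots+\frac1T$ in the worst case. With $K$ arms and a patient principal, it requires between $\ln(K-1)$ and $\ln K$. Under geometric discounting with no bound on $K$, no finite $b$ guarantees a positive fraction. For independent arms and finite horizons, we determine the required budget within a factor $1+\sqrt2$. For small target fractions we find its leading constant, which is half of the discounted one.

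## 1 Introduction

In a Bayesian multi-armed bandit, the reward distributions of $K$ arms depend on a parameter drawn from a known prior. Each pull gives a reward and some information about the parameter. A decision maker who cares about future rounds should therefore sometimes pull an arm whose posterior mean is not the largest.

Often the arms are pulled by agents who each act once and gain nothing from this information. A principal can make them explore by paying the difference in posterior means. For example, a funding agency can subsidize a research direction that looks unpromising to each individual laboratory. In this example the arms are correlated, since an experiment in one direction changes beliefs about the others. The program may also have a fixed end date.

This gives a trade-off between reward and compensation. Frazier et al. [4] measure both against the unconstrained optimum $OPT$. For independent arms and discount factor $\gamma$, they show that reward $\rho\cdot OPT$ can always be obtained with compensation $b\cdot OPT$ if
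$$\sqrt b+\sqrt{1-\rho}>\sqrt\gamma, \tag{1}$$
and cannot always be obtained if the reverse strict inequality holds. To our knowledge, no such characterization was known once either independence or geometric discounting is dropped.

The difficulty is that exploration raises its own price. As agents learn, their best myopic option improves, and they must be paid more to give it up. Independence limits how quickly this option can improve. With correlated arms, its value can follow any increasing sequence.

### 1.1 Related works

The closest work is [4]. We take three ideas from it: the Lagrangian formulation, the cancellation of payments against the rewards of myopic rounds, and an instance with one safe arm and many rarely valuable arms. That paper also compares the optimal values under two discount factors, and our Theorem 4 is a finite-horizon counterpart. Han et al. [5] extend [4] to agents who value money differently, keeping independent arms and geometric discounting.

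Undiscounted payments have been studied for agents who use empirical means [3, 11]. Those papers give additive bounds on regret and compensation, whereas (1) is a scale-free guarantee for every prior. Another line of work creates incentives by withholding information instead of paying [6, 9]. In our model the history is public.

Our hard instance has an arm that is useful only for information, a familiar device (see, e.g., [7]). We control its rate of disclosure by Shamir's secret sharing [10]. For independent arms we use the standard device of simulated pulls, Whittle's retirement option [12], and a threshold from the proof of the prophet inequality [8].

### 1.2 Our contributions

1. For correlated priors, we determine the worst-case trade-off exactly. The formula covers every regular discount sequence and every bound on the value of perfect information (Theorems 1 and 3).

2. We show that the trade-off is attained by following a near-optimal policy until a random deadline and paying nothing afterwards. This gives explicit curves in terms of the horizon, the number of arms, and the dimension of a linear model (Corollaries 1 and 2).

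3. For independent arms, we prove that the optimal total reward grows at most quadratically with the horizon (Theorem 4). It follows that (1) with $\gamma=1$ is sufficient for every finite horizon.

4. We show that this budget is within a factor $1+\sqrt2$ of the necessary one. As $\rho\to0$, the necessary and sufficient budget is $(1+o(1))\rho^2/8$, whereas (1) gives $(1+o(1))\rho^2/4$ for $\gamma\to1$ (Theorems 2 and 5).

## 2 Model and notations

An instance $I$ has finitely many arms and a known prior on a parameter $\theta$. Given $\theta$, pulls give independent nonnegative rewards, and the distribution for arm $a$ has mean $\mu_a(\theta)$. We assume $0<\max_a\mathbb E\mu_a<\infty$. The instance is *independent* if each arm depends only on its own coordinate of $\theta$ and these coordinates are independent. The value of perfect information is
$$\kappa(I)=\frac{\mathbb E\max_a\mu_a}{\max_a\mathbb E\mu_a}\ge1 .$$

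The rounds are indexed by $0\le t<T$, where $T\le\infty$. They have weights $w_t>0$ that sum to one. Put
$$W_t=\sum_{s\ge t}w_s,\qquad h_t=w_t/W_t .$$
The weights are *regular* [2] if $h_t$ is nondecreasing. Geometric discounting has $h_t=1-\gamma$. The undiscounted horizon $T$ has $w_t=1/T$ and $h_t=1/(T-t)$. Both are regular.

All pulls and rewards are public. Let $m_t(a)$ be the posterior mean of arm $a$ before round $t$, and let $M_t=\max_a m_t(a)$. The principal offers a nonnegative payment for each arm. The agent maximizes posterior mean plus payment and breaks ties in the principal's favor. The least payment that induces arm $a$ is then $M_t-m_t(a)$ ([4]; see also [11, Fact 1]).

We may therefore identify a payment scheme with a randomized policy $\pi$ that chooses the arms $A_t$. Write $r_t=\mathbb E\,m_t(A_t)$ and $f_t=\mathbb E M_t$, and define
$$Rew(\pi)=\sum_t w_tr_t,\qquad Com(\pi)=\sum_t w_t(f_t-r_t),\qquad OPT=\sup_\pi Rew(\pi).$$
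Each $m_t(a)$ is a martingale, so every policy satisfies
$$0\le r_t\le f_t,\qquad f_0\le f_1\le\dots\le\kappa(I)f_0. \tag{2}$$

For $b>0$ and $\kappa\in[1,\infty]$, define
$$val(I,b)=\sup\Big\{\frac{Rew(\pi)}{OPT}:Com(\pi)\le b\cdot OPT\Big\},\qquad \rho(b;w,\kappa)=\inf_{I:\,\kappa(I)\le\kappa}val(I,b).$$
For $\rho\in(0,1]$, let $b_{\rm ind}(\rho)$ be the infimum of all $b>0$ such that $val(I,b)\ge\rho$ for every independent instance and every undiscounted finite horizon.

Our answer uses the following quantities, for $\lambda\ge0$:
$$G_n=\prod_{t<n}(1+\lambda h_t),\qquad \Gamma(\lambda)=\inf_{1\le n\le T}\frac{G_n+\lambda\kappa W_n}{1+\lambda}. \tag{3}$$
Here $n$ is a finite integer and $0\cdot\infty=0$.

The main text gives proof sketches. Complete proofs are in the supplementary material.

## 3 Compensation lower bound

Both the lower and the upper bounds use the Lagrangian value
$$L(\lambda)=\sup_\pi\{Rew(\pi)-\lambda\,Com(\pi)\}.$$

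**Fact 1.** *For $b>0$, we have $val(I,b)=\inf_{\lambda\ge0}\{\lambda b+L(\lambda)/OPT\}$.*

The inequality "$\le$" is immediate. For the other direction, policies can be mixed, so $val(I,\cdot)$ is concave and nondecreasing on $[0,\infty)$. A supergradient $\lambda\ge0$ at $b$ then gives $L(\lambda)/OPT\le val(I,b)-\lambda b$.

**Theorem 1.** *For all regular weights, all $\kappa\in[1,\infty]$ and all $b>0$,*
$$\rho(b;w,\kappa)\le\inf_{\lambda\ge0}\{\lambda b+1/\Gamma(\lambda)\}.$$
*This holds even if priors have finite support and rewards lie in $[0,1]$.*

**Proof Sketch:** One hidden arm is valuable, and a separate arm of negligible reward gives clues about its identity. After $n$ clues, the largest posterior mean is $G_n/W_n$. At this growth rate, each clue at best repays its Lagrangian cost, so $L(\lambda)\le1$. A principal who does not have to pay collects $n$ clues and earns $G_n$. $\Box$

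Independent arms give the following weaker obstruction.

**Theorem 2.** *For $\rho\in(0,1]$, we have $b_{\rm ind}(\rho)\ge(\sqrt2-1)(1-\sqrt{1-\rho})^2$. Moreover, $b_{\rm ind}(\rho)\ge(1-o(1))\rho^2/8$ as $\rho\to0$.*

**Proof Sketch:** Take one safe arm and many arms that are rarely very valuable. Reward is a concave quadratic in the number of risky arms tried, while compensation is linear in it. We then optimize the value of the safe arm. $\Box$

## 4 Compensation upper bound

### 4.1 The deadline policy

All our upper bounds use Algorithm 1.

> **Algorithm 1: The deadline policy**
>
> **Input:** a policy $\pi$ and numbers $1=\sigma_{-1}\ge\sigma_0\ge\sigma_1\ge\dots\ge0$.
>
> 1. Draw $D\in\{0,1,\dots,\infty\}$ independently, with $\Pr[D>t]=\sigma_t$.
> 2. In rounds $t<D$, follow $\pi$ and pay $M_t-m_t(A_t)$.
> 3. In rounds $t\ge D$, offer no payment.

**Theorem 3.** *For arbitrary weights, every instance with $\kappa(I)\le\kappa$ satisfies $L(\lambda)\ge OPT/\Gamma(\lambda)$. Consequently, for regular weights and $b>0$,*
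$$\boxed{\ \rho(b;w,\kappa)=\inf_{\lambda\ge0}\{\lambda b+1/\Gamma(\lambda)\}.\ }$$

**Proof Sketch:** Following $\pi$ in round $t$ contributes a term $-\lambda w_tf_t$ to the Lagrangian. Stopping in that round earns at least $W_tf_t$. With $\sigma_t=1/G_{t+1}$ these terms cancel, which leaves the reward of $\pi$ under steeper weights. We bound the late rewards, which these weights undervalue, by $\kappa f_0$. $\Box$

**Corollary 1.** *Let $\kappa=\infty$, so that the prior is unrestricted.*

*(a) For the undiscounted horizon $T\ge2$,*
$$\rho(b;w,\infty)=\inf_{\lambda\ge0}\Big\{\lambda b+\prod_{j=2}^T\frac{j}{j+\lambda}\Big\}.$$
*This equals $1$ if and only if $b\ge\sum_{j=2}^T1/j$. If $b=\beta\ln T$ with fixed $\beta\in(0,1]$, it tends to $\beta(1+\ln(1/\beta))$ as $T\to\infty$.*

*(b) For geometric discounting with any $\gamma\in(0,1)$, we have $\rho(b;w,\infty)=0$ for every $b>0$.*

For finite $\kappa$ there is a guarantee that does not depend on the weights. Define
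$$\rho_\kappa(b)=\inf_{\lambda\ge0}\{\lambda b+\kappa^{-\lambda/(1+\lambda)}\}.$$

**Corollary 2.** *Let $1<\kappa<\infty$ and $b>0$.*

*(a) For all weights, $\rho(b;w,\kappa)\ge\rho_\kappa(b)$. Equality holds in the limit $\gamma\to1$ of geometric discounting and in the limit $T\to\infty$ of undiscounted horizons. Also, $\rho_\kappa(b)=1$ if and only if $b\ge\ln\kappa$.*

*(b) Every instance with $K$ arms has $val(I,b)\ge\rho_K(b)$. For $K\ge3$, in either limit there are $K$-armed instances with $val(I,b)\le\rho_{K-1}(b)+o(1)$.*

*(c) If $\mu_a(\theta)=\langle x_a,\theta\rangle$ with $x_a\in\mathbb R^d$, then $val(I,b)\ge\rho_d(b)$ for any number of arms.*

### 4.2 The deadline policy for independent arms

For independent arms, the logarithmic cost in Corollary 1 disappears. To state the reason we allow real horizons. Write $x=n+z$ with an integer $n\ge0$ and $z\in(0,1]$, and set
$$V(x)=\max_\pi\Big\{\sum_{t<n}r_t+zf_n\Big\}.$$
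The maximum exists by backward induction. For an integer $T$, $V(T)$ is the optimal total reward over $T$ rounds.

**Theorem 4.** *For every independent instance, $V(x)/x^2$ is nonincreasing in $x>0$.*

**Proof Sketch:** An optimal policy cannot gain by simulating one arm and using the saved rounds to exploit the others. Summing this condition over the arms gives $xf_n\le2V(x)$. Shortening the horizon loses reward at rate at most $f_n$, and we integrate. $\Box$

**Theorem 5.** *For every independent instance and every undiscounted finite horizon,*
$$\frac{L(\lambda)}{OPT}\ge\frac1{1+\lambda}\quad(\lambda\ge0),\qquad \frac{L(\lambda)}{OPT}\ge\frac{2(1-2/\sqrt\lambda)^3}{\lambda+4}\quad(\lambda>4). \tag{4}$$
*Together with Theorem 2, this gives*
$$(\sqrt2-1)(1-\sqrt{1-\rho})^2\le b_{\rm ind}(\rho)\le(1-\sqrt{1-\rho})^2,\qquad \lim_{\rho\to0}\frac{b_{\rm ind}(\rho)}{\rho^2}=\frac18 .$$

**Proof Sketch:** For the first bound, follow an optimal policy for horizon $T/(1+\lambda)$, stop paying, and apply Theorem 4. For the second, fix a discount factor $\eta$. We construct a policy whose normalized discounted reward is at least some $g$, while every policy has $f_t\le(2+(1-\eta)t)g$. We run this policy until a truncated geometric deadline. $\Box$

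## 5 Conclusion

We determined the exact worst-case trade-off between reward and compensation for correlated priors under regular discounting. The budget needed for full optimality is logarithmic in the horizon or in the number of arms. For independent arms and finite horizons, a constant budget suffices. In that case our bounds agree to leading order as $\rho\to0$. For general $\rho$ they differ by a factor of at most $1+\sqrt2$, and the exact curve remains open.

# Supplementary Material

Each lemma is proved at the end of the section that states it. For fixed $\lambda$, put
$$F_n=G_n/W_n\quad(0\le n<T),\qquad \ell_n(x)=\frac{G_n+\lambda xW_n}{1+\lambda}.$$
Thus $\Gamma(\lambda)=\inf_n\ell_n(\kappa)$. Direct substitution gives
$$F_0=1,\qquad \frac{F_{n+1}}{F_n}=\frac{1+\lambda h_n}{1-h_n},\qquad \ell_n(F_{n-1})=G_{n-1},\qquad \ell_n(F_n)=G_n, \tag{5}$$
whenever the terms are defined. If $T<\infty$, then $\ell_T$ is the constant $G_{T-1}$. If $T=\infty$, then $F_n\ge1/W_n\to\infty$.

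## A Proof of Theorem 1

Since $\Gamma(0)=1$, we may fix $\lambda>0$. By Fact 1, it suffices to find instances with $\kappa(I)\le\kappa$ for which $L(\lambda)/OPT$ is at most $1/\Gamma(\lambda)$ plus an arbitrarily small amount.

We first use *idealized* instances. In these, some arms reveal nothing when pulled, and one arm reveals a separate signal. We remove the idealization in the last step.

**The instance $I_N$.** Fix $N<T$ and an integer $k\ge\max\{2,F_N\}$. There are $k$ candidate arms and one clue arm. For $0\le j\le N$, define $q_j$ by
$$q_j+(1-q_j)/k=F_j/F_N.$$
Then $0\le q_0<\dots<q_N=1$.

Let $J_0=1$. Given $J_0,\dots,J_j$, set $J_{j+1}=J_j$ with probability $q_j/q_{j+1}$, and otherwise draw $J_{j+1}$ uniformly from $\{1,\dots,k\}$. Candidate $a$ has mean $F_N\mathbb I[a=J_N]$, and pulling it reveals nothing.

Given $J_0,\dots,J_j$, the probability of no further redraw is $q_j$. Hence candidate $J_j$ has the largest conditional mean, which is $F_j$. In particular, $\kappa(I_N)=F_N$.

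The clue arm has mean zero. Fix a prime $Q>k$. For $j=1,\dots,N$, draw independently a uniform polynomial $P_j$ over $\mathbb Z_Q$ of degree less than $j$, subject to $P_j(0)=J_j$. These polynomials are part of $\theta$. Each pull of the clue arm reveals
$$(y,P_1(y),\dots,P_N(y))$$
for a fresh uniform $y\in\mathbb Z_Q\setminus\{0\}$.

Suppose that $j\le N$ distinct points $y$ have been seen. Interpolation determines $J_1,\dots,J_j$. For $i>j$, the observed values of $P_i$ are uniform whatever the value of $J_i$, so they reveal nothing more about the sequence $J$. Let $j_t$ be the number of distinct points seen before round $t$, capped at $N$. Then
$$M_t=F_{j_t},\qquad j_t\le t.$$

**Bounding $L(\lambda)$.** Let $g_t=w_t\big((1+\lambda)m_t(A_t)-\lambda M_t\big)$, so that $Rew-\lambda\,Com=\mathbb E\sum_tg_t$. We claim that on every path
$$g_t+W_{t+1}M_{t+1}\le W_tM_t. \tag{6}$$

If $j_{t+1}=j_t$, this follows from $g_t\le w_tM_t$. Otherwise the clue arm was pulled and $j_{t+1}=j+1$, where $j=j_t$. In that case $g_t=-\lambda h_tW_tF_j$. Regularity gives $h_j\le h_t$, so by (5),
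$$W_{t+1}F_{j+1}=W_tF_j\,\frac{1-h_t}{1-h_j}\,(1+\lambda h_j)\le W_tF_j(1+\lambda h_t).$$
This proves (6). Summing it over $t$ gives $L(\lambda)\le W_0M_0=1$.

**Bounding $OPT$.** Pull the clue arm $N$ times and then exploit. The $N$ points are distinct with probability $1-o(1)$ as $Q\to\infty$. Therefore
$$OPT\ge W_NF_N-o(1)=G_N-o(1).$$

**Matching a given $\kappa$.** There are four cases.

1. *Either $\kappa=F_N$ for some $N$, or $T<\infty$ and $\kappa>F_{T-1}$.* Use $I_N$, taking $N=T-1$ in the second situation. By (5), $G_N=\ell_{N+1}(\kappa)\ge\Gamma(\lambda)$.

2. *$\kappa=T=\infty$.* Use $I_N$ with $N\to\infty$. Regularity gives $G_N\ge(1+\lambda h_0)^N\to\infty$.

3. *$\kappa=pF_N+(1-p)F_{N-1}$ with $N\ge2$ and $p\in(0,1)$.* Let the instance be $I_N$ with probability $p$ and $I_{N-1}$ otherwise, on the same arms. Every clue also reveals which of the two was drawn. Candidate 1 has the largest prior mean, equal to $1$, in both. So the mixture has $\kappa(I)=\kappa$, and the proof of (6) is unchanged. After its first clue, a policy knows whether to collect $N-1$ or $N$ clues in total. Hence
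$$OPT\ge pG_N+(1-p)G_{N-1}-o(1)=\ell_N(\kappa)-o(1).$$

4. *$1<\kappa<F_1$.* Use the construction of $I_1$ with $\kappa$ in place of $F_1$, and give the clue arm the mean
$$c=\frac{G_1-\kappa W_1}{(1+\lambda)w_0}\in(0,1).$$
Only the first clue changes $M_t$. If it is drawn in round $t$, the left side of (6) minus the right side is
$$W_t\big[(1-h_t)(\kappa-1)-(1+\lambda)h_t(1-c)\big].$$
The bracket vanishes at $h_t=h_0$ and decreases in $h_t$, so (6) holds. Also $OPT\ge w_0c+W_1\kappa=\ell_1(\kappa)$.

In every case, $L(\lambda)/OPT\le1/\Gamma(\lambda)+o(1)$.

**Removing the idealization.** Fix one of these instances. Let $B$ bound its means, let $c$ be the mean of its clue arm, and take $\varepsilon\in(0,1)$.

A candidate of mean $\mu$ now pays $(\mu+\varepsilon)/\varepsilon$ with probability $\varepsilon$, and zero otherwise. The clue arm pays $c+\varepsilon\pm\varepsilon\,e(\text{clue})$. Here the sign is uniform and $e$ is an injection from the finite set of clues into $(0,1]$.

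This is an instance of our model, and every mean has increased by exactly $\varepsilon$. Thus $\kappa(I)$ has not increased. The clues can be read from the rewards, so the lower bound on $OPT$ still holds.

A zero reward from a candidate has the same probability under every $\theta$. Until the first nonzero candidate reward, the posterior is therefore the idealized one. By (6), the rounds up to and including that reward contribute at most $1+\varepsilon$ to $\sum_tg_t$. Round $t$ comes after that reward with probability at most $\min\{1,\varepsilon t\}$, and always $g_t\le w_t(B+\varepsilon)$. Hence
$$L(\lambda)\le1+\varepsilon+(B+\varepsilon)\sum_tw_t\min\{1,\varepsilon t\}.$$
The right side tends to $1$ as $\varepsilon\to0$. Finally, rescale the rewards into $[0,1]$, which changes no ratio. $\Box$

## B Proof of Theorem 2

In this section, rewards and payments are totals over the $T$ rounds. This does not affect their ratios.

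Fix $s\in(0,1)$ and $T>1/s$. A safe arm always pays $sT$. There are also $T$ independent risky arms. Each has a constant reward, which is $1/\varepsilon$ with probability $\varepsilon$ and zero otherwise, where $1/\varepsilon>sT$.

For any policy, let $Y$ count the risky arms tried up to and including the first valuable one. If none is found, $Y$ counts all risky arms tried. Each of these trials costs $sT-1$, so
$$Com\ge(sT-1)\,\mathbb EY.$$

The $j$-th trial succeeds with probability $\varepsilon$. If it does, the reward from that round onward is at most $(T-j+1)/\varepsilon$. The reward collected before any success is at most $sT(T-Y)$. By concavity,
$$Rew\le\mathbb E\psi(Y)\le\psi(\mathbb EY),\qquad \psi(u)=Tu-\frac{u(u-1)}2+sT(T-u).$$

Conversely, a policy can try up to $n\le T$ risky arms, exploit a success immediately, and otherwise switch to the safe arm. Its reward tends to $\psi(n)$ as $\varepsilon\to0$. Uniformly in $y\in[0,1]$,
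$$\frac{\psi(yT)}{T^2}=\frac{1+s^2-(1-s-y)^2}2+O(1/T).$$
Letting $\varepsilon\to0$ and then $T\to\infty$, we obtain $OPT/T^2\to(1+s^2)/2$.

Put $a=\sqrt{1-\rho}$. A reward of at least $(\rho-o(1))OPT$ requires
$$\mathbb EY/T\ge1-s-a\sqrt{1+s^2}-o(1).$$
Writing $s=\tan\phi$, we conclude that
$$b_{\rm ind}(\rho)\ge\frac{2s\,(1-s-a\sqrt{1+s^2})}{1+s^2}=2\sin\phi\,(\cos\phi-\sin\phi-a). \tag{7}$$

For the first claim, take $\sin\phi=(1-a)\sin(\pi/8)$. Concavity of $\sqrt{1-x^2}$ gives $\cos\phi\ge a+(1-a)\cos(\pi/8)$. So (7) is at least
$$2(1-a)^2\sin\tfrac\pi8\,\big(\cos\tfrac\pi8-\sin\tfrac\pi8\big)=(\sqrt2-1)(1-a)^2.$$

For the second claim, take $\sin\phi=u=(1-a)/2$. Since $\cos\phi\ge1-u^2$, the bound (7) is at least $2u^2(1-u)=(1-o(1))\rho^2/8$. $\Box$

## C Proof of Theorem 3

**Lemma 1.** *Suppose that $\sigma_{-1}=1$ and $\sigma_{t-1}\ge(1+\lambda h_t)\sigma_t\ge0$ for all $t<T$. Then the rewards $r_t$ of any policy $\pi$ satisfy*
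$$L(\lambda)\ge(1+\lambda)\sum_tw_t\sigma_tr_t .$$

Fix a policy $\pi$. Apply Lemma 1 with $\sigma_t=1/G_{t+1}$, and put $v_t=(1+\lambda)w_t/G_{t+1}$. This gives
$$\sum_tv_tr_t\le L(\lambda). \tag{8}$$
Since $G_{t+1}=(1+\lambda h_t)G_t$, we have
$$v_t=\frac{W_t}{G_t}-\frac{W_{t+1}}{G_{t+1}},\qquad\text{so}\qquad \sum_{t\ge n}v_t=\frac{W_n}{G_n}. \tag{9}$$
The deadline $D=0$ shows that $L(\lambda)\ge f_0$. By (2),
$$0\le r_t\le\kappa(I)L(\lambda). \tag{10}$$

Fix $1\le n\le T$ and write
$$Rew(\pi)=\frac{G_n}{1+\lambda}\sum_tv_tr_t+\sum_tw_t\Big(1-\frac{G_n}{G_{t+1}}\Big)r_t .$$
The coefficients in the last sum are nonpositive for $t<n$ and nonnegative for $t\ge n$. By (9), those with $t\ge n$ add up to
$$W_n-\frac{W_n}{1+\lambda}=\frac{\lambda W_n}{1+\lambda}.$$
Therefore (8) and (10) give
$$Rew(\pi)\le\frac{G_n+\lambda\kappa(I)W_n}{1+\lambda}\,L(\lambda).$$
Taking the supremum over $\pi$ and the infimum over $n$ gives $OPT\le\Gamma(\lambda)L(\lambda)$. The formula for $\rho(b;w,\kappa)$ follows from Fact 1 and Theorem 1. $\Box$

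### C.1 Proof of Lemma 1

Run Algorithm 1, and let $r_t$ and $f_t$ refer to $\pi$. With probability $\sigma_t$, round $t$ follows $\pi$. It then contributes $w_t((1+\lambda)r_t-\lambda f_t)$ in expectation.

With probability $\sigma_{t-1}-\sigma_t$, the deadline is $t$. All rounds from $t$ onward are then myopic and free. Since $M_s$ is a submartingale, they contribute at least $W_tf_t$ in expectation. Thus
$$L(\lambda)\ge(1+\lambda)\sum_tw_t\sigma_tr_t+\sum_tW_tf_t\big(\sigma_{t-1}-(1+\lambda h_t)\sigma_t\big).$$
The second sum is nonnegative by assumption. All sums converge absolutely by (2). $\Box$

## D Proof of Corollaries 1 and 2

We use one elementary observation. Let $\varphi$ be convex and differentiable on $[0,\infty)$ with $\varphi(0)=1$. Then $\inf_{\lambda\ge0}\{\lambda b+\varphi(\lambda)\}=1$ if and only if $b\ge-\varphi'(0)$.

**Corollary 1.** Let $\kappa=\infty$ and $\lambda>0$. If $T=\infty$, every term in (3) is infinite, which proves (b).

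If $T<\infty$, only the term $n=T$ is finite. For the undiscounted horizon this gives
$$1/\Gamma(\lambda)=\prod_{j=2}^T\frac j{j+\lambda}.$$
This function is log-convex, and its derivative at zero is $-\sum_{j=2}^T1/j$. The observation gives the threshold in (a).

The product is at least $T^{-\lambda}$. For $\lambda=y/\ln T$ with $y$ fixed, it tends to $e^{-y}$. Hence the limit in (a) is
$$\inf_{y\ge0}\{\beta y+e^{-y}\}=\beta(1+\ln(1/\beta)).$$

**Corollary 2(a).** Since $1+\lambda h\le(1-h)^{-\lambda}$, we have $G_n\le W_n^{-\lambda}$ for $n<T$. Equivalently,
$$G_n\le F_n^{\lambda/(1+\lambda)}.$$
If $\kappa\in[F_{n-1},F_n]$, then (5) and the concavity of $x^{\lambda/(1+\lambda)}$ give $\ell_n(\kappa)\le\kappa^{\lambda/(1+\lambda)}$. If $T<\infty$ and $\kappa>F_{T-1}$, the same bound holds for $\ell_T=G_{T-1}$. So $\Gamma(\lambda)\le\kappa^{\lambda/(1+\lambda)}$, and Theorem 3 with Fact 1 gives $\rho(b;w,\kappa)\ge\rho_\kappa(b)$.

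For the limits, fix $\lambda>0$ and let $N$ be the largest index with $F_N\le\kappa$. Then $W_N\ge1/\kappa$. For $t\le N$, we have $h_t=1-\gamma$ in the geometric case and $h_t\le\kappa/T$ in the undiscounted case. These values tend to zero uniformly, so (5) gives $F_N\to\kappa$. Moreover,
$$\ln G_N=(\lambda+o(1))\sum_{t<N}h_t,\qquad \ln F_N=(1+\lambda+o(1))\sum_{t<N}h_t .$$
Thus $G_N\to\kappa^{\lambda/(1+\lambda)}$. The instances built from $I_N$ in Section A satisfy
$$val(I,b)\le\lambda b+\kappa^{-\lambda/(1+\lambda)}+o(1).$$
Optimizing over $\lambda$ proves both limits. The threshold $\ln\kappa$ follows from the observation, because $\kappa^{-\lambda/(1+\lambda)}$ is log-convex in $\lambda$.

**Corollary 2(b).** The means are nonnegative, so $\max_a\mu_a\le\sum_a\mu_a$ and $\kappa(I)\le K$. For the converse, use the preceding instances with $\kappa=k=K-1$. They have $K$ arms.

**Corollary 2(c).** Among the vectors $x_a$, choose a basis of their span whose determinant has the largest absolute value. This is a barycentric spanner [1]. By Cramer's rule, every $x_a$ has coordinates in $[-1,1]$ in this basis. The basis arms have nonnegative means, so $\max_a\mu_a$ is at most the sum of their means. Hence $\kappa(I)\le d$. $\Box$

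## E Proof of Theorem 4

**Lemma 2.** *Let $x=n+z$, and let $\pi$ attain $V(x)$ on an independent instance. Then $xf_n\le2V(x)$.*

Let $x'\in[n,x]$ with $x'>0$. Using the same policy at horizon $x'$ gives
$$V(x')\ge V(x)-(x-x')f_n\ge V(x)\Big(1-\frac{2(x-x')}{x}\Big).$$
For $0<y<x$, apply this inequality along a partition of $[y,x]$ that contains all integers in the interval. As the mesh tends to zero, the product of the factors tends to
$$\exp\Big(-2\int_y^x\frac{du}u\Big)=(y/x)^2.$$
Hence $V(y)\ge(y/x)^2V(x)$. $\Box$

### E.1 Proof of Lemma 2

With a single arm we have $V(x)=xf_n$, so assume there are at least two arms.

Let $N_a$ be the number of pulls of arm $a$ in the first $n$ rounds. Put $Y_a=m_n(a)$ and $M=\max_aY_a$, and let $a^*$ be a maximizing arm. Since $m_t(a)$ is a martingale,
$$\mathbb E\sum_{t<n}\mathbb I[A_t=a]\,m_t(a)=\mathbb E[N_aY_a].$$
Therefore
$$V(x)=\mathbb E\Big[\sum_aN_aY_a+zM\Big]\ge\mathbb E[(N_{a^*}+z)M]. \tag{11}$$

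Fix an arm $a$ and consider the following policy. It runs $n$ steps of $\pi$. Pulls of $a$ are answered by a privately simulated independent copy of that arm and use no real round. All other pulls are performed. The remaining real horizon is then $N_a+z$. The policy spends it on an arm attaining $M^{-a}=\max_{a'\ne a}Y_{a'}$.

By independence, the simulated run has the same law as a run of $\pi$. Also, its posterior means for the arms other than $a$ are their true posterior means. Optimality of $\pi$ therefore gives
$$V(x)\ge\mathbb E\Big[\sum_{a'\ne a}N_{a'}Y_{a'}+(N_a+z)M^{-a}\Big].$$
Combining this with the equality in (11),
$$\mathbb E\big[N_aY_a+zM-(N_a+z)M^{-a}\big]\ge0 .$$

If $a\ne a^*$, the expression inside equals $N_aY_a-N_aM$. If $a=a^*$, it is at most $N_aY_a+zM$. Summing over $a$ yields
$$V(x)\ge\mathbb E[(n-N_{a^*})M]. \tag{12}$$
Adding (11) and (12) gives $2V(x)\ge(n+z)\,\mathbb EM=xf_n$. $\Box$

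## F Proof of Theorem 5

Here $w_t=1/T$ and $OPT=V(T)/T$.

**The first bound in (4).** Write $x=T/(1+\lambda)=n+z$. Follow a policy attaining $V(x)$ until the deadline $D=n$. By (2),
$$T\,L(\lambda)\ge\sum_{t<n}\big((1+\lambda)r_t-\lambda f_t\big)+(T-n)f_n\ge(1+\lambda)\sum_{t<n}r_t+\big(T-(1+\lambda)n\big)f_n .$$
The right side equals $(1+\lambda)V(x)$. By Theorem 4, this is at least $V(T)/(1+\lambda)$.

**The second bound in (4).** We use the following lemma, in which policies run for infinitely many rounds.

**Lemma 3.** *Fix an independent instance and $\eta\in(0,1)$, and put $\alpha=1-\eta$. There is a number $g>0$ such that:*

*(i) every policy has $f_t\le(2+\alpha t)g$ for all $t$;*

*(ii) some policy $\pi^\circ$ has $\sum_{t\ge0}\alpha\eta^tr_t\ge g$.*

Let $\lambda>4$ and $\delta=2/\sqrt\lambda$. Choose $\eta$ so that $\eta/\alpha=(1-\delta)T/\lambda$. Put $\sigma_t=\eta^{t+1}$ for $t\le\delta T$, and $\sigma_t=0$ afterwards. For $t\le\delta T$,
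$$\frac1\eta=1+\frac\lambda{(1-\delta)T}\ge1+\lambda h_t .$$
So Lemma 1 applies to $\pi^\circ$ and gives
$$L(\lambda)\ge\frac\lambda T\sum_{t\le\delta T}\eta^{t+1}r_t=(1-\delta)\sum_{t\le\delta T}\alpha\eta^tr_t .$$

We bound the omitted terms using (i) and the identities $\sum_t\alpha\eta^tt=\eta/\alpha$ and $\sum_t\alpha\eta^tt^2=\eta(1+\eta)/\alpha^2$:
$$\sum_{t>\delta T}\alpha\eta^tr_t\le\frac g{\delta T}\sum_{t\ge0}\alpha\eta^t\,t(2+\alpha t)\le\frac{4g\eta}{\alpha\delta T}\le\frac{4g}{\delta\lambda}=\delta g .$$
With (ii), this gives $L(\lambda)\ge(1-\delta)^2g$.

On the other hand, (i) and $\alpha T\le\lambda/(1-\delta)$ give
$$OPT\le\Big(2+\frac{\alpha T}2\Big)g\le\frac{\lambda+4}{2(1-\delta)}\,g .$$
Dividing the two bounds proves the claim.

**The budget.** By Fact 1 and the first bound, for $0<b\le1$,
$$val(I,b)\ge\inf_{\lambda\ge0}\Big\{\lambda b+\frac1{1+\lambda}\Big\}=1-(1-\sqrt b)^2 .$$
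Hence $b_{\rm ind}(\rho)\le(1-\sqrt{1-\rho})^2$.

Now fix $\xi\in(0,1)$. By the second bound, there is a $\lambda_0$ depending only on $\xi$ such that $L(\lambda)/OPT\ge(2-\xi)/\lambda$ for all $\lambda\ge\lambda_0$. Using the first bound for smaller $\lambda$, we obtain
$$val(I,b)\ge\min\Big\{\frac1{1+\lambda_0},\ 2\sqrt{(2-\xi)b}\Big\}.$$
Thus $b_{\rm ind}(\rho)\le\rho^2/(8-4\xi)$ whenever $\rho\le1/(1+\lambda_0)$. Letting $\xi\to0$ and applying Theorem 2 completes the proof. $\Box$

### F.1 Proof of Lemma 3

Let $X_a(n)$ be the posterior mean of arm $a$ after $n$ of its own pulls, and let $\mathbb E_n$ denote expectation given those pulls. For a charge $g\ge0$, consider the discounted optimal stopping problem
$$u_a(n)=\operatorname*{ess\,sup}_{n\le\tau\le\infty}\ \mathbb E_n\sum_{j=n}^{\tau-1}\alpha\eta^{j-n}\big(X_a(j)-g\big).$$
Its Bellman equation is
$$u_a(n)=\max\big\{0,\ \alpha(X_a(n)-g)+\eta\,\mathbb E_nu_a(n+1)\big\}.$$
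The first time $\tau_a$ at which $u_a$ vanishes is optimal.

The process $X_a$ is a nonnegative martingale. The choices $\tau=n$ and $\tau=\infty$ give a lower bound on $u_a$, and dropping the charge gives an upper bound:
$$(X_a(n)-g)^+\le u_a(n)\le X_a(n).$$
Together with the Bellman equation, the upper bound implies
$$\mathbb E_nu_a(n+1)-u_a(n)\le\alpha\big(\mathbb E_nu_a(n+1)-X_a(n)+g\big)\le\alpha g . \tag{13}$$

The sum $\sum_au_a(0)$ is continuous and nonincreasing in $g$, and it is positive at $g=0$. We may therefore choose $g>0$ with $\sum_au_a(0)=g$.

*Proof of (i).* Under any policy, let $U_t$ be the sum of the current values $u_a$ before round $t$. By independence, a pull changes only the term of the pulled arm. So (13) gives $\mathbb EU_t\le g+\alpha gt$. Since $M_t\le g+U_t$, the claim follows.

*Proof of (ii).* Let $\pi^\circ$ take the arms in order and pull arm $a$ for $\tau_a$ rounds. If all arms have stopped, it continues arbitrarily.

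Put $p_a=\mathbb E\eta^{\tau_a}$ and $P=\prod_ap_a$. Discounted from its own starting time, the block of arm $a$ earns $u_a(0)+g(1-p_a)$. By independence and the nonnegativity of rewards,
$$\sum_t\alpha\eta^tr_t\ge\sum_a\Big(\prod_{a'<a}p_{a'}\Big)\big(u_a(0)+g(1-p_a)\big)\ge P\sum_au_a(0)+g(1-P)=g .\qquad\Box$$
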